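# Monotonicity of Selective Accuracy Needs No Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier answers only when it is confident, in the hope that its remaining answers are more accurate. Jones et al. (2021) characterized when this hope is justified for symmetric margin distributions, using a condition they named left-log-concavity. In this paper, we give a simpler proof of their characterization. We write the odds of an error in two ways, one monotone at thresholds below the center of the distribution and the other monotone above it. The converse follows by comparing two thresholds. The proof uses no derivatives, densities, or hazard rates, and it applies to every continuous distribution function. It also exposes one boundary case, at full-coverage accuracy exactly $1/2$, in which the original statement needs a correction. Finally, we give short proofs of the accompanying propositions on skew and group disparities.

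## 1 Introduction

Raising the confidence threshold of a classifier discards both correct and incorrect predictions, and accuracy improves only if the incorrect ones are discarded proportionally faster. Jones et al. (2021) found that this can hold for a population while failing on a group within it. Their main theorem (their Proposition 1) explains the finding through the distribution of the margin, which is the confidence signed by correctness. Suppose this distribution is symmetric and its cumulative distribution function (CDF) is log-concave to the left of its center. Then abstention monotonically helps a classifier that starts above 50% accuracy, and monotonically hurts one that starts below. The log-concavity condition is also necessary if this behavior is to hold for all translations of the distribution.

The original proof passes through three lemmas. It differentiates the accuracy, converts the sign of the derivative into a comparison of hazard rates, and relates that comparison in both directions to the differential characterization of log-concavity.

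In this paper, we show that the passage to hazard rates and back can be removed. If the margin has CDF $F$ and center $\mu\ge0$, the odds of an error at threshold $\tau$ equal both

$$
\frac{F(-\tau)F(\tau)}{F(\tau)\,(1-F(\tau))}
\qquad\text{and}\qquad
\frac{F(-\tau)}{F(2\mu-\tau)}.
$$

For $\tau\le\mu$, the first fraction has a decreasing numerator and an increasing denominator. For $\tau\ge\mu$, the second is a ratio of two translates of a log-concave function, so it decreases too. This is the entire argument that accuracy increases.

We prove the theorem in every case in which it is true, without the original differentiability assumption. The one false case arises when the initial accuracy is exactly $1/2$ and the center is negative, and we give a counterexample for it.

## 2 Related work

**Selective classification.** The trade-off between errors and abstentions has a long history (Chow, 1970; El-Yaniv & Wiener, 2010). The closest work to ours is Jones et al. (2021), to whom the definitions and the original forms of all four propositions below are due. Their Appendix D.2 contains the only earlier proof of the main theorem that we know. We retain its split of the thresholds at $\mu$, its reflection of the upper tail, and its use of translations in the converse. Our new step is to multiply the numerator and denominator of the odds by $F(\tau)$, which makes each monotone on its own. More recently, Doku (2026) expressed monotonicity through accuracies on confidence intervals, and Gu et al. (2026) gave a sufficient condition in terms of hazard rates. Neither criterion addresses left-log-concavity.

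**Log-concavity.** The equivalence between log-concavity and monotone ratios of translates is classical (Barlow et al., 1963; Karlin, 1968), as is its proof through increments and midpoint concavity. Gui et al. (2026, Proposition A.6) recently used that argument for best-of-$N$ selection. We use it for large thresholds and for the converse. It does not cover small thresholds, where the ratio involves points at which $F$ need not be log-concave. Our treatment of skew adapts the standard argument that likelihood ratio order implies the hazard rate orders (Shaked & Shanthikumar, 2007).

## 3 Setup

**Margins.** The margin $M$ is the classifier's confidence when it is correct, and the negative of its confidence otherwise. We assume that $M$ has a continuous CDF $F$. At threshold $\tau\ge0$, the classifier answers when $|M|\ge\tau$. The probabilities of a correct and an incorrect answer are therefore

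$$
C(\tau)=1-F(\tau),\qquad I(\tau)=F(-\tau).
$$

**Metrics.** The *selective accuracy* and the *error odds* are

$$
A_F(\tau)=\frac{C(\tau)}{C(\tau)+I(\tau)},\qquad R(\tau)=\frac{I(\tau)}{C(\tau)}\in[0,\infty].
$$

Both are considered only at thresholds where the coverage $C+I$ is positive. The *full-coverage accuracy* is $A_F(0)=1-F(0)$. We use "increasing" and "decreasing" in the weak sense. Since $A_F=1/(1+R)$, accuracy increases exactly when the odds decrease.

**Log-concavity.** A function $g\ge0$ is log-concave on an interval if $g(\theta x+(1-\theta)y)\ge g(x)^\theta g(y)^{1-\theta}$ for all $x,y$ in the interval and all $0<\theta<1$.

## 4 Analysis: Monotonicity through the error odds

We first study a single margin distribution. Appendix A contains the complete proofs for this section.

### 4.1 Symmetric margins

A distribution is symmetric about $\mu$ if $1-F(x)=F(2\mu-x)$ for all $x$. In that case $F(\mu)=1/2$, and $\mu$ is the mean whenever the mean exists.

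**Definition 1** (Jones et al., 2021). A CDF that is symmetric about $\mu$ is *left-log-concave* if its restriction to $(-\infty,\mu]$ is log-concave.

**Proposition 1** (Main theorem). *Let $F$ be a continuous CDF that is symmetric about $\mu$.*

*(a) If $F$ is left-log-concave, then $A_F$ is increasing when $\mu\ge0$ and decreasing when $\mu\le0$. In particular, it is increasing when $A_F(0)>1/2$ and decreasing when $A_F(0)<1/2$.*

*(b) Write $F_d(x)=F(x-d)$. If $A_{F_d}$ is increasing for every $d$ with $A_{F_d}(0)\ge1/2$, then $F$ is left-log-concave.*

The original statement also asserts that accuracy increases when $A_F(0)=1/2$. Part (a) proves this whenever $\mu\ge0$. That includes every distribution with a unique median, since $A_F(0)=1/2$ then forces $\mu=0$. In the remaining case, $A_F(0)=1/2$ and $\mu<0$, the assertion is always false (Appendix A.3). This case can occur when the distribution has a gap around its center.

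### 4.2 Skewed margins

Jones et al. extend their result to densities $2h(x-\mu)G(\alpha(x-\mu))$, where $h$ is a symmetric density and $G$ is a symmetric CDF. Such a density is a symmetric one multiplied by the weight $w(x)=2G(\alpha(x-\mu))$, which increases for $\alpha>0$ and decreases for $\alpha<0$. Their Proposition 2 is thus a special case of the following statement, which needs no symmetry.

**Proposition 2** (Monotone reweighting). *Let $F$ have density $f$, and let $w\ge0$ be such that $wf$ is a density, with CDF $F_w$. If $w$ and $A_F$ are both increasing, or both decreasing, then so is $A_{F_w}$.*

## 5 Analysis: Disparities between groups

We next compare a selective classifier with a reference that abstains without regard to group. The proofs for this section are in Appendix B.

**Setup.** Let $F=pF_{\mathsf{wg}}+(1-p)F_{\mathsf{oth}}$, with $0<p<1$, be a mixture of the worst group and the others. We attach the same subscripts to $A,C,I,R$ and assume $A_{\mathsf{wg}}(0)<A_{\mathsf{oth}}(0)$, so that $C(0),I(0)>0$. In each group, the *group-agnostic reference* keeps the same fractions of correct and of incorrect predictions that the classifier keeps overall:

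$$
\tilde C_{\mathsf{wg}}(\tau)=C_{\mathsf{wg}}(0)\frac{C(\tau)}{C(0)},\qquad
\tilde I_{\mathsf{wg}}(\tau)=I_{\mathsf{wg}}(0)\frac{I(\tau)}{I(0)}. \tag{1}
$$

Its accuracy on the worst group is $\tilde A_{\mathsf{wg}}=\tilde C_{\mathsf{wg}}/(\tilde C_{\mathsf{wg}}+\tilde I_{\mathsf{wg}})$.

**Proposition 3** (A condition needed to match the reference). *Suppose that both group CDFs are differentiable at $0$, with derivatives $f_{\mathsf{wg}}(0)>0$ and $f_{\mathsf{oth}}(0)$, and that $1/2<A_{\mathsf{wg}}(0)<A_{\mathsf{oth}}(0)<1$. If $A_{\mathsf{wg}}\ge\tilde A_{\mathsf{wg}}$ at all thresholds, then*

$$
\frac{f_{\mathsf{oth}}(0)}{f_{\mathsf{wg}}(0)}\le\frac{1-A_{\mathsf{oth}}(0)}{1-A_{\mathsf{wg}}(0)}.
$$

When the groups differ only by a translation, log-concavity settles the comparison at every threshold.

**Proposition 4** (Translated groups). *Suppose that $F_{\mathsf{oth}}(x)=F_{\mathsf{wg}}(x-d)$ and that $F_{\mathsf{wg}}$ and $1-F_{\mathsf{wg}}$ are log-concave. Then $A_{\mathsf{wg}}\le\tilde A_{\mathsf{wg}}$ wherever both are defined.*

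A log-concave density has a log-concave CDF and survival function (Prékopa, 1973; Bagnoli & Bergstrom, 2005). Proposition 4 therefore covers the log-concave distributions considered by Jones et al., without the symmetry assumed in their proof.

## 6 Discussion

Monotonicity of selective accuracy rests on two elementary facts: spreading two points apart about their midpoint lowers the product of the values of a log-concave function, and $u(1-u)$ increases on $[0,1/2]$. The first fact also explains why translated groups fall behind the group-agnostic reference. Because the main proof compares probabilities directly, it accommodates bounded supports, gaps, and CDFs with corners. We have not addressed the question, raised by Jones et al., of which margin distributions give accuracies that first rise and then fall.

## A Proofs: Monotonicity through the error odds

### A.1 Spreading two points

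If $g$ is log-concave on $[a,b]$, then

$$
g(a)g(b)\le g(x)g(y)\qquad\text{whenever }x,y\in[a,b]\text{ and }x+y=a+b. \tag{2}
$$

To see this, write $x=\theta a+(1-\theta)b$ and $y=(1-\theta)a+\theta b$, and multiply the two defining inequalities.

### A.2 Proof of the main theorem

**Proof of Proposition 1(a).** Let $\mu\ge0$. Once $F(-\tau)$ vanishes, accuracy stays at $1$ for as long as it is defined, so we need only consider thresholds with $F(-\tau)>0$. For these, symmetry gives

$$
R(\tau)=\frac{F(-\tau)F(\tau)}{F(\tau)\,(1-F(\tau))}=\frac{F(-\tau)}{F(2\mu-\tau)}.
$$

The denominators are positive because $F(\tau)$ and $F(2\mu-\tau)$ are at least $F(-\tau)$.

On $[0,\mu]$, the first fraction decreases. Its numerator decreases by (2), since the points $\pm\tau$ spread apart within $(-\infty,\mu]$. Its denominator increases, since $F(\tau)$ increases and is at most $1/2$.

On $[\mu,\infty)$, the second fraction decreases. For $\mu\le s\le t$, applying (2) on $[-t,\,2\mu-s]\subset(-\infty,\mu]$ gives

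$$
F(-t)F(2\mu-s)\le F(-s)F(2\mu-t).
$$

Hence $R$ decreases throughout, and $A_F$ increases.

If $\mu\le0$, apply this to $-M$, whose accuracy is $1-A_F$. By symmetry, $-M$ has the law of $M-2\mu$, so it is left-log-concave with center $-\mu\ge0$. Finally, since $F(\mu)=1/2$, the inequality $A_F(0)>1/2$ forces $\mu>0$, and $A_F(0)<1/2$ forces $\mu<0$. ∎

**Proof of Proposition 1(b).** Translating $F$ changes neither the hypothesis nor the conclusion, so take $\mu=0$. Given $a<b\le0$ with $F(a)>0$, put $m=(a+b)/2$ and $d=(b-a)/4$. The translate $F_d$ has full-coverage accuracy $F(d)\ge1/2$, so its error odds $F(-d-\tau)/F(d-\tau)$ decrease. Comparing the thresholds $d-m>d-b>0$ gives

$$
\frac{F(a)}{F(m)}\le\frac{F(m)}{F(b)}.
$$

Thus $\log F$ is midpoint concave on the interval $\{x\le0:F(x)>0\}$. A continuous midpoint concave function on an interval is concave (Jensen, 1906). The log-concavity inequality is trivial when $F$ vanishes at an endpoint, so $F$ is log-concave on $(-\infty,0]$. ∎

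### A.3 The boundary case

Let $F$ be symmetric and left-log-concave, with $A_F(0)=1/2$ and $\mu<0$. By Proposition 1(a), $A_F$ is decreasing. If it were also increasing, we would have $C=I$ at every threshold, so $M$ would have the law of $-M$, and hence of $M-2\mu$. No probability distribution on $\mathbb R$ is invariant under a nonzero translation, so $A_F$ is not increasing.

This case occurs even under the original differentiability assumption. Let $T$ be the CDF of the triangular density $\max(1-|x|,0)$. This density is log-concave, so $T$ is too. Set

$$
F(x)=\tfrac12T(x+3)+\tfrac12T(x-2).
$$

Then $F$ is continuously differentiable and symmetric about $-1/2$. It is left-log-concave because it equals $T(x+3)/2$ on $(-\infty,-1/2]$. However,

$$
A_F(0)=\frac12,\qquad A_F(2)=\frac{1/4}{1/4+1/2}=\frac13.
$$

The step of the original proof that fails here is the inference from $F(0)\le1/2$ to $\mu\ge0$.

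### A.4 Monotone reweighting

**Proof of Proposition 2.** Replacing $M$ by $-M$ and $w(x)$ by $w(-x)$ exchanges the two cases, so let $w$ and $A_F$ be increasing. Accuracy is increasing if and only if

$$
I(t)C(s)\le I(s)C(t)\qquad\text{for all }0\le s\le t. \tag{3}
$$

Reweighting multiplies $I(\tau)$ and $C(\tau)$, respectively, by

$$
u(\tau)=\mathbb E[w(M)\mid M\le-\tau]\qquad\text{and}\qquad v(\tau)=\mathbb E[w(M)\mid M\ge\tau].
$$

If the left side of (3) is zero, it remains zero after reweighting. Otherwise all four factors in (3) are positive, so $u$ and $v$ are defined at $s$ and $t$. Raising the threshold removes the largest weights from the first average and the smallest from the second. Hence $u(t)\le u(s)$ and $v(s)\le v(t)$. Multiplying (3) by these two inequalities gives (3) for $F_w$. ∎

## B Proofs: Disparities between groups

### B.1 A condition needed to match the reference

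**Proof of Proposition 3.** Near $\tau=0$, all the odds are positive and finite. By (1), the hypothesis says that

$$
R_{\mathsf{wg}}(\tau)/R_{\mathsf{wg}}(0)\le R(\tau)/R(0),
$$

with equality at $\tau=0$. Writing $f(0)=F'(0)$, the right side has derivative $-(1-R(0))f(0)/F(0)$ at $0$, and the left side has the analogous derivative. Therefore

$$
\bigl(1-R(0)\bigr)\frac{f(0)}{F(0)}\le\bigl(1-R_{\mathsf{wg}}(0)\bigr)\frac{f_{\mathsf{wg}}(0)}{F_{\mathsf{wg}}(0)}.
$$

The assumptions on accuracy give $R(0)<R_{\mathsf{wg}}(0)<1$, so $f(0)F_{\mathsf{wg}}(0)\le f_{\mathsf{wg}}(0)F(0)$. Expanding the mixture and canceling the common term leaves $f_{\mathsf{oth}}(0)F_{\mathsf{wg}}(0)\le f_{\mathsf{wg}}(0)F_{\mathsf{oth}}(0)$, which is the claim. ∎

### B.2 Translated groups

**Proof of Proposition 4.** Since $A_{\mathsf{wg}}(0)<A_{\mathsf{oth}}(0)$, we have $d>0$. Applying (2) to $F_{\mathsf{wg}}$ on $[-\tau-d,\,0]$ and to $1-F_{\mathsf{wg}}$ on $[-d,\,\tau]$ gives

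$$
I_{\mathsf{oth}}(\tau)I_{\mathsf{wg}}(0)\le I_{\mathsf{oth}}(0)I_{\mathsf{wg}}(\tau),\qquad
C_{\mathsf{oth}}(0)C_{\mathsf{wg}}(\tau)\le C_{\mathsf{oth}}(\tau)C_{\mathsf{wg}}(0).
$$

Both become equalities if $\mathsf{oth}$ is replaced by $\mathsf{wg}$. By averaging, both hold with $I_{\mathsf{oth}},C_{\mathsf{oth}}$ replaced by the mixtures $I,C$. By (1), this means $\tilde I_{\mathsf{wg}}(\tau)\le I_{\mathsf{wg}}(\tau)$ and $C_{\mathsf{wg}}(\tau)\le\tilde C_{\mathsf{wg}}(\tau)$. On the worst group, the reference thus makes no more errors and no fewer correct predictions than the classifier, so its accuracy is at least as high. ∎
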